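# On the exact cost of the truncated SVD in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner, Persson, and Uschmajew showed that the randomized SVD (singular value decomposition) can be applied to a Hilbert–Schmidt operator with isotropic Gaussian vectors. This makes it possible to fix the singular values, let the target rank $k$ grow, and ask how many operator–vector products each singular triplet costs. We answer this question, including the leading constant, for singular values that decay like $j^{-\alpha}$ with $\alpha>1/2$. An asymptotically best rank-$k$ approximation costs $(2c(2\alpha)+o(1))k$ products, where $c(a)=\int_0^1(1-u^a)^{-1/2}\,\mathrm du$. For self-adjoint positive semi-definite operators it costs $(c(\alpha)+o(1))k$. For the eigenvalues of the inverse Laplacian in one, two, and three dimensions, this amounts to $\pi/2$, $2$, and $3\pi/4$ products per eigenfunction. A randomized block Krylov method attains these values without any assumption on singular value gaps. Below them, every adaptive randomized algorithm has a worst-case success probability that is exponentially small in $k^2$, even if it knows all singular values to any fixed relative precision.

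**MSC Classes.** 65F55, 65F15, 68Q17, 68W20

## 1 Introduction

Large matrices and linear operators are often accessible only through their products with vectors, and the number of products then determines the cost of a low-rank approximation. The randomized SVD [12] applies $\mathcal A$ to $k+p$ Gaussian vectors and $\mathcal A^*$ to an orthonormal basis of the results. Boullé and Townsend [5] extended it to Hilbert–Schmidt operators by drawing the inputs from a Gaussian process. Kressner, Persson, and Uschmajew [13] removed the choice of a covariance by sampling the sketch from $\mathcal N(0,\mathcal A\mathcal A^*)$; see [16] for non-Gaussian sketches. Their approximation takes $2(k+p)$ products and satisfies
$$
\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2\le\Big(1+\frac{k}{p-1}\Big)\sum_{j>k}\sigma_j^2,
$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\mathcal A$. This bound survives truncation to rank $k$; see [6].

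We ask for the smallest number of products with which *any* algorithm can achieve
$$
\operatorname{rank}\widehat{\mathcal A}\le k,\qquad \|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2\le(1+\varepsilon)\sum_{j>k}\sigma_j^2 \tag{1.1}
$$
for small $\varepsilon$. In infinite dimensions, this question can be posed for one fixed sequence of singular values as $k\to\infty$. We consider algebraic decay, $\sigma_j\approx j^{-\alpha}$, which is the behavior of Green's operators by Weyl's law, of Matérn covariance operators, and of many other integral operators of finite smoothness. The answer is a sharp threshold, given in terms of
$$
c(a):=\int_0^1\frac{\mathrm du}{\sqrt{1-u^a}}=\frac{\sqrt\pi\,\Gamma(1+1/a)}{\Gamma(1/2+1/a)} . \tag{1.2}
$$

Existing optimality results mostly concern the worst case over all spectra. Block Krylov methods [19, 23] achieve (1.1) with $k\varepsilon^{-1/3}$ products up to logarithmic factors [1], and Zhang et al. [25] recently proved a lower bound of the same order. Their proof extends the Wishart technique of [7]. Other lower bounds use spiked Gaussian matrices [22], or simulate an adaptive algorithm by a block Krylov method with quadratically many products [2, 9, 10]. These arguments select a spectrum to suit the proof, and they do not determine the cost for a prescribed one. For the randomized SVD itself, a sharp analysis is given in [11].

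For a prescribed spectrum, Kuijlaars [14] described which eigenvalues the single-vector Lanczos method finds, using Rakhmanov's constrained equilibrium problem [20]. His theory requires the eigenvalues to be separated. Applied formally to algebraic decay, it predicts the constant (1.2) for that method. The value $c(2)=\pi/2$ is also familiar from spectral methods, which resolve a fraction $2/\pi$ of their eigenvalues [24]. The available bounds for randomized Krylov methods with small blocks [8, 17] contain logarithms of inverse gaps or of the dimension. None of these results excludes that restarts, deflation, varying block sizes, or an unrelated method could save a constant factor. We prove that no such saving is possible.

### 1.1 Contribution and outline

We treat two settings together and distinguish them by a parameter $r$. For $r=2$, the operator is general, and each product with $\mathcal A$ or $\mathcal A^*$ is counted. For $r=1$, it is self-adjoint positive semi-definite (SPSD).

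(i) In Section 3, we show that for every $\theta>r\,c(r\alpha)$ and every $\varepsilon>0$, a block Krylov method achieves (1.1) with $\theta k$ products (Theorem 5). The number of passes does not grow with $k$, and multiple singular values are allowed.

(ii) In Section 4, we prove our main result. For every $\theta<r\,c(r\alpha)$ there is an $\varepsilon>0$ such that no adaptive randomized algorithm achieves (1.1) with $\theta k$ products (Theorem 6). The hard input contains a random matrix whose spectrum imitates the Ritz values of the Krylov method.

(iii) In Section 5, we combine the two bounds and evaluate the constant in examples.

## 2 Preliminaries

In this section, we fix the computational model and collect the potential theory that both bounds use. Throughout, $C$ denotes a positive constant that does not depend on $k$ and may change from line to line.

### 2.1 Operators and algorithms

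All Hilbert spaces are real, separable, and identified with $\ell^2$. We fix $\alpha>1/2$ and a positive nonincreasing sequence $s=(s_j)$ that is regularly varying with index $-\alpha$, that is,
$$
\lim_{k\to\infty}s_{\lceil uk\rceil}/s_k=u^{-\alpha}\qquad\text{for all }u>0.
$$
This includes $s_j\sim Cj^{-\alpha}$, with or without logarithmic factors. Potter's bounds and Karamata's theorem [4, Sec. 1.5] give
$$
\frac{s_j}{s_k}\le C\Big(\frac kj\Big)^{\alpha+1}\quad(j\le k),\qquad\quad \lim_{k\to\infty}\frac1{ks_k^2}\sum_{j>uk}s_j^2=\frac{u^{1-2\alpha}}{2\alpha-1}. \tag{2.1}
$$
For $0<\delta\le1/2$, let $\mathcal C(s,\delta)$ be the set of operators, required to be SPSD if $r=1$, with
$$
(1-\delta)s_j\le\sigma_j\le(1+\delta)s_j\qquad\text{for all }j.
$$
The left singular vectors are denoted by $u_j$.

A *white noise* is a sequence $\omega$ of independent $\mathcal N(0,1)$ variables. For a Hilbert–Schmidt operator, $\mathcal A\omega:=\sum_i\omega_i\mathcal Ae_i$ converges almost surely and has the distribution $\mathcal N(0,\mathcal A\mathcal A^*)$ used in [13].

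An *algorithm* has a random seed, which may include white noises. In each step it chooses a vector $x$, the sum of an element of $\ell^2$ and a finite linear combination of these white noises, and requests either $\mathcal Ax$ or $\mathcal A^*x$. This counts as one product. The choices and the output may be arbitrary measurable functions of the seed and the earlier answers. The algorithm knows $s$, $\delta$, $k$, and $\varepsilon$, and arithmetic is exact and free.

We abbreviate $\gamma=1/(r\alpha)$ and $c=c(r\alpha)>1$, and rescale the singular values as
$$
x_j=(\sigma_j/s_k)^r,\qquad x_j^0=(s_j/s_k)^r .
$$
Let $\nu$ be the measure on $(0,\infty)$ with density $\nu'(x)=\gamma x^{-\gamma-1}$. It is the image of Lebesgue measure under $u\mapsto u^{-r\alpha}$. For every interval $J$ bounded away from zero, we therefore have
$$
\#\{j:x_j^0\in J\}=k\,\nu(J)+o(k). \tag{2.2}
$$

### 2.2 Mixtures of arcsine distributions

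Let $\mu_y$ be the probability measure with density $1/(\pi\sqrt{x(y-x)})$ on $(0,y)$. Its logarithmic potential is classical [21]: for $x\ge0$,
$$
\int\log|x-z|\,\mathrm d\mu_y(z)=\log\frac y4+g\Big(\frac xy\Big),\qquad g(t):=\begin{cases}0,&t\le1,\\ 2\operatorname{arcosh}\sqrt t,&t>1.\end{cases} \tag{2.3}
$$
Mixtures of these measures describe the zeros of orthogonal polynomials [15]. The constant $c$ enters through the identity
$$
\nu=c\int_0^\infty\mu_y\,\mathrm d\nu(y). \tag{2.4}
$$
Indeed, substituting $y=xt$ shows that the right-hand side has density $\nu'(x)\frac c\pi\int_1^\infty t^{-\gamma-1}(t-1)^{-1/2}\,\mathrm dt$. The integral equals $\sqrt\pi\,\Gamma(\gamma+\frac12)/\Gamma(\gamma+1)=\pi/c$.

We call a measurable function $\varphi$ *admissible* if it is bounded, vanishes outside a finite interval $[0,L]$, satisfies $0\le\varphi\le c\nu'$, and has integral $M>0$. We then define
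$$
\mu=\int\mu_y\,\varphi(y)\,\mathrm dy,\qquad V(z)=\frac1M\int\log|z-x|\,\mathrm d\mu(x),\qquad \mathcal I=\frac1M\int V\,\mathrm d\mu .
$$
The measure $\mu$ has mass $M$.

**Lemma 1.** *Let $\varphi$ be admissible. Then $\mu$ has a density bounded by $Cx^{-1/2}$, and $(1+\kappa)\mu\le\nu$ for some $\kappa>0$. The function $V$ is uniformly continuous on $\mathbb C$. On $[0,\infty)$ it is nondecreasing and Lipschitz continuous, with*
$$
V(x)=V(0)+\frac1M\int g\Big(\frac xy\Big)\varphi(y)\,\mathrm dy,\qquad V'(x)=\frac1M\int_0^x\frac{\varphi(y)\,\mathrm dy}{\sqrt{x(x-y)}} . \tag{2.5}
$$

*Proof.* The density of $\mu$ is at most $2\|\varphi\|_\infty\sqrt L/(\pi\sqrt x)$. By (2.4), $\nu-\mu\ge c\int_L^\infty\mu_y\,\mathrm d\nu(y)$, and this measure has density at least $C^{-1}x^{-1/2}$ on $(0,L]$. This gives $\kappa$.

The density of $\mu$ lies in $L^{3/2}(0,L)$, and $z\mapsto\log|z-\cdot|$ is continuous with values in $L^3(0,L)$. Hence $V$ is continuous, and uniformly so because its gradient is bounded away from $[0,L]$. Finally, (2.5) follows from (2.3) and Fubini's theorem, and it shows $0\le V'\le2\|\varphi\|_\infty/M$. ∎

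We write $\Delta(z)=\prod_{i<j}|z_i-z_j|$. The following estimates are of a type that is standard for logarithmic gases [3]. A proof is given in Appendix A.

**Lemma 2.** *Let $\varphi$ be admissible. There are numbers $e_q\to0$ and, for each $q\in\mathbb N$, disjoint closed intervals $J_1<\dots<J_q$ in $[(Cq^2)^{-1},L]$ with the following properties, where $C\ge1$ does not depend on $q$.*

*(a) We have $|J_i|\ge(Cq^2)^{-1}$ and $\nu(J_i)>M/q$ for all $i$, and $\max_i|J_i|\to0$ as $q\to\infty$. Any interval $G$ contains $q\mu(G)/M+O(1)$ of the right endpoints.*

*(b) For all $z\in[0,\infty)^q$,*
$$
\log\Delta(z)^2\le2q\sum_iV(z_i)-q^2\mathcal I+q^2e_q .
$$

*(c) For all $z\in J_1\times\dots\times J_q$,*
$$
\log\Delta(z)^2\ge q^2(\mathcal I-e_q),\qquad\sum_iV(z_i)\le q(\mathcal I+e_q).
$$

## 3 Block Krylov approximation in Hilbert spaces

### 3.1 Algorithm

Set $\mathcal T=\mathcal A\mathcal A^*$ if $r=2$ and $\mathcal T=\mathcal A$ if $r=1$. Algorithm 1 is the randomized block Krylov method [19, 23], started from white noise. We add a small independent sketch $Y'$, which takes care of the very largest singular values.

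> **Algorithm 1** (Infinite-dimensional block Krylov approximation)
>
> **Input:** Operator $\mathcal A$, rank $k$, block size $b$, depth $q$, number $p$ of additional samples.
>
> **Output:** Approximation $\widehat{\mathcal A}$ of rank at most $k$.
>
> 1. Apply $\mathcal A$ to independent white noises to obtain quasi-matrices $Y$ with $b$ columns and $Y'$ with $p$ columns.
> 2. Compute an orthonormal basis $Q$ for the range of $[\,Y',\,Y,\,\mathcal TY,\,\dots,\,\mathcal T^{q-1}Y\,]$.
> 3. Compute $\mathcal A^*Q$.
> 4. Return a best rank-$k$ approximation $\widehat{\mathcal A}$ of $Q(\mathcal A^*Q)^*$.

In Step 3, only $\mathcal A^*Y'$ and $\mathcal A^*\mathcal T^{q-1}Y$ require new products. The total is $2qb+2p$ for $r=2$ and $(q+1)b+2p$ for $r=1$.

### 3.2 Analysis of Algorithm 1

We do not construct filter polynomials. Instead, we compare the maximal minors of the block Krylov matrix, whose second moments are explicit. This requires a lower tail bound for one minor.

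**Lemma 3.** *Let $f\not\equiv0$ be a real function of independent standard Gaussian vectors $g_1,\dots,g_N$ that is linear in each of them. Then*
$$
\mathbb P\big(f^2\le t\,\mathbb Ef^2\big)\le C_0^N\,t^{1/4}\qquad\text{for all }t>0,
$$
*where $C_0=\mathbb E|\omega_1|^{-1/2}<\infty$ for $\omega_1\sim\mathcal N(0,1)$.*

*Proof.* Let $Z_i=\mathbb E[f^2\mid g_1,\dots,g_i]$. Given $g_1,\dots,g_{i-1}$, the variable $Z_i$ is a positive semi-definite quadratic form in $g_i$ with trace $Z_{i-1}$. Thus $Z_i/Z_{i-1}$ is a convex combination of squares of standard Gaussian variables. By convexity of $t\mapsto t^{-1/4}$, the conditional expectation of $Z_i^{-1/4}$ is at most $C_0Z_{i-1}^{-1/4}$. Hence $\mathbb EZ_N^{-1/4}\le C_0^NZ_0^{-1/4}$, and Markov's inequality applies. ∎

**Proposition 4.** *Let $M>c$ and $\eta>0$. For every sufficiently large $q$ there is a $\delta>0$ such that, for all sufficiently large $k$, $b=\lfloor Mk/q\rfloor$, and all $\mathcal A\in\mathcal C(s,\delta)$, the orthogonal projector $P$ onto the range of $[Y,\mathcal TY,\dots,\mathcal T^{q-1}Y]$ satisfies*
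$$
\mathbb E\sum_{j\le k}\|(\mathrm{Id}-P)u_j\|^2\le2\eta k .
$$

*Proof.* Let $N=qb\le Mk$. The constants $C$ in this proof do not depend on $q$.

*Step 1: Reduction to minors.* In the basis $(u_j)$, and after scaling its columns, the Krylov matrix has the entries
$$
K_{j,(i,l)}=w_j^{1/2}\,\omega_{jl}\,x_j^{\,i},\qquad w_j=\sigma_j^2/s_k^2,\quad 0\le i<q,\quad1\le l\le b,
$$
with independent $\omega_{jl}\sim\mathcal N(0,1)$. For a set $S$ of $N$ row indices, let $K_S$ be the corresponding square submatrix. Step 3 will show that $K$ has full column rank almost surely.

By the Cauchy–Binet formula, $\pi(S)=\det(K_S)^2/\det(K^*K)$ is a probability distribution. Applying the same formula with row $j$ deleted, together with the matrix determinant lemma, gives $\pi\{S:j\notin S\}=\|(\mathrm{Id}-P)u_j\|^2$. Call $S$ *bad* if it omits at least $\eta k$ of the indices $1,\dots,k$. Then
$$
\sum_{j\le k}\|(\mathrm{Id}-P)u_j\|^2\le\eta k+k\,\pi\{S\text{ is bad}\}. \tag{3.1}
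$$

Expand $\det K_S$ by Laplace's rule along the $b$ groups of columns with a common $l$. The terms are indexed by the ordered partitions of $S$ into sets $S_1,\dots,S_b$ of size $q$. They contain distinct monomials in the $\omega_{jl}$, which are orthonormal. Therefore
$$
\mathbb E\det(K_S)^2=\prod_{j\in S}w_j\sum_{(S_1,\dots,S_b)}\ \prod_{l=1}^b\Delta\big((x_j)_{j\in S_l}\big)^2 . \tag{3.2}
$$

*Step 2: The bad sets.* For $L\ge1$, define $\tau=\tau(L)$ by $c(\tau^{-\gamma}-L^{-\gamma})=M$. It increases to $\tau_\infty=(c/M)^{1/\gamma}<1$ as $L\to\infty$. Take $\varphi=c\nu'\mathbf 1_{[\tau,L]}$ and set
$$
h(x)=M\big(V(x)-V(0)\big)=c\int_\tau^Lg(x/y)\,\mathrm d\nu(y).
$$
Fix $x_*\in(\tau_\infty,1)$. Then $h(x_*)\ge h_*:=c\int_{\tau_\infty}^{x_*}g(x_*/y)\,\mathrm d\nu(y)>0$ for all $L\ge1$.

The function $h$ vanishes on $[0,\tau]$. On $(\tau,\infty)$, the measure $\nu-\mu$ equals $c\int_L^\infty\mu_y\,\mathrm d\nu(y)$, whose density decreases to zero as $L\to\infty$. Moreover, $h(x)\le c\int_{\tau(1)}^\infty g(x/y)\,\mathrm d\nu(y)$. This majorant vanishes near zero and grows logarithmically, so it is $\nu$-integrable. By dominated convergence, we can fix $L$ such that
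$$
\int h\,\mathrm d(\nu-\mu)\le\eta h_*/4 .
$$

Next, write the sum over $j$ as an integral over $u$ with $j=\lceil uk\rceil$. The first bound in (2.1) and dominated convergence give
$$
\frac1k\sum_jh(x_j)\le\frac1k\sum_jh\big((1+\delta)^rx_j^0\big)\longrightarrow(1+\delta)^{r\gamma}\int h\,\mathrm d\nu .
$$
For small $\delta$ and large $k$, it follows that $\sum_jh(x_j)\le k(\int h\,\mathrm d\mu+\eta h_*/2)$, and also that $x_j\ge x_*$ for $j\le k$. A bad set thus satisfies $\sum_{j\in S}h(x_j)\le k(\int h\,\mathrm d\mu-\eta h_*/2)$. Since $\int h\,\mathrm d\mu=M^2(\mathcal I-V(0))$ and $0\le Mk-N<q$, we obtain for large $k$
$$
\sum_{j\in S}V(x_j)\le N\mathcal I-\beta k,\qquad\beta:=\frac{\eta h_*}{4M}.
$$
By Lemma 2(b), each product over $l$ in (3.2) is then at most $\exp(qN(\mathcal I+e_q)-2\beta qk)$.

There are at most $N!$ partitions. By (2.1), $\prod_{j\le k}\max\{w_j,1\}\le e^{Ck}$ and $k+\sum_{j>k}w_j\le Ck$. Hence $\sum_S\prod_{j\in S}w_j\le e^{Ck}(Ck)^N/N!$, and
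$$
\mathbb E\sum_{S\text{ bad}}\det(K_S)^2\le k^N\exp\big(Ck+qN(\mathcal I+e_q)-2\beta qk\big). \tag{3.3}
$$

*Step 3: One large minor.* Let $\delta$ be small, depending on $q$, and let $k$ be large. By (2.2) and Lemma 2(a), each of $J_1,\dots,J_q$ contains $x_j$ for at least $b$ indices $j$. Let $S_0$ consist of $b$ such indices for each interval.

There are $(b!)^q\ge(k/(6q))^N$ partitions of $S_0$ in which every part takes one index from each interval. Also, $w_j=x_j^{2/r}\ge(Cq^2)^{-2}$ on $S_0$. Thus (3.2) and Lemma 2(c) yield
$$
\mathbb E\det(K_{S_0})^2\ge k^N\exp\big(-Ck(1+\log q)+qN(\mathcal I-e_q)\big). \tag{3.4}
$$

*Step 4: Conclusion.* Since $\beta$ does not depend on $q$, the ratio of the bounds in (3.3) and (3.4) is at most $e^{-\beta qk}$ for large $q$. Apply Markov's inequality to (3.3). Apply Lemma 3 with $t=e^{-4k}C_0^{-4N}$ to $\det K_{S_0}$, which is linear in each vector $(\omega_{jl})_l$, $j\in S_0$. With probability at least $1-2e^{-k}$,
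$$
\pi\{S\text{ is bad}\}\le\frac{\sum_{S\text{ bad}}\det(K_S)^2}{\det(K_{S_0})^2}\le e^{5k}C_0^{4Mk}e^{-\beta qk}\le e^{-k},
$$
provided that $q$ is large enough. The expectation of the left-hand side of (3.1) is therefore at most $\eta k+3ke^{-k}\le2\eta k$. ∎

**Theorem 5.** *Let $\theta>r\,c(r\alpha)$ and $\varepsilon>0$. There are $q\in\mathbb N$ and $M,\xi,\delta>0$ such that, for all sufficiently large $k$, Algorithm 1 with $b=\lfloor Mk/q\rfloor$ and $p=\lfloor\xi k\rfloor$ uses at most $\theta k$ products and satisfies*
$$
\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2\le(1+\varepsilon)\sum_{j>k}\sigma_j^2\qquad\text{for all }\mathcal A\in\mathcal C(s,\delta).
$$

*Proof.* Choose $M>c$ and $\xi>0$ with $rM+3\xi\le\theta$. For $q\ge M/\xi$, the number of products is at most $\theta k$.

Let $\mathcal A_k$ be a rank-$k$ truncated SVD of $\mathcal A$. The output is a best approximation to $\mathcal A$ among operators of rank at most $k$ with range in $\operatorname{range}(Q)$. Comparing it with $QQ^*\mathcal A_k$ gives
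$$
\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2\le\sum_{j>k}\sigma_j^2+\sum_{j\le k}\sigma_j^2\|(\mathrm{Id}-QQ^*)u_j\|^2 . \tag{3.5}
$$

For the leading indices we use the argument of [12, 13]. Write the columns of $Y'$ as $\sum_i\omega'_{il}\sigma_iu_i$. Let $m=\lfloor p/2\rfloor$ and $\Omega=[\omega'_{il}]_{i\le m}\in\mathbb R^{m\times p}$. For $j\le m$, the vector $Y'\Omega^\dagger e_j$ agrees with $\sigma_ju_j$ in its first $m$ coordinates. The remaining $\omega'_{il}$ are independent of $\Omega$, and $\mathbb E(\Omega\Omega^*)^{-1}=\mathrm{Id}/(p-m-1)$. By (2.1),
$$
\mathbb E\,\sigma_j^2\|(\mathrm{Id}-QQ^*)u_j\|^2\le\mathbb E\|\sigma_ju_j-Y'\Omega^\dagger e_j\|^2=\frac{\sum_{i>m}\sigma_i^2}{p-m-1}\le C_\xi s_k^2 .
$$

Let $0<\eta_1<\min\{1,\xi/3\}$. We use this bound for $j\le\eta_1k$. For $\eta_1k<j\le k$, we use (2.1) and Proposition 4. The last sum in (3.5) then has expectation at most
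$$
\big(C_\xi\,\eta_1+C\eta_1^{-2\alpha-2}\eta\big)\,ks_k^2 .
$$
Since $\sum_{j>k}\sigma_j^2\ge C^{-1}ks_k^2$, it suffices to choose first $\eta_1$, then $\eta$, and finally $q$ and $\delta$. ∎

**Remark 1.** The proof uses the lower bounds $\sigma_j\ge(1-\delta)s_j$ only for $j\le C_qk$. A compression of $\mathcal A$ has smaller singular values than $\mathcal A$. Theorem 5 therefore also holds for the discretizations considered in [13, Sec. 4], with the same parameters, once they are fine enough to satisfy these finitely many lower bounds.

## 4 Lower bound for adaptive algorithms

**Theorem 6.** *Let $0<\theta<r\,c(r\alpha)$. There are $\varepsilon,\beta>0$ such that the following holds for every $\delta\in(0,1/2]$ and all sufficiently large $k$. For every algorithm that uses at most $\theta k$ products, there is an $\mathcal A\in\mathcal C(s,\delta)$ for which the output satisfies (1.1) with probability at most $e^{-\beta k^2}$.*

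The idea is easiest to describe for $r=1$. We hide in $\mathcal A$ a random matrix $B$ of order $n>\theta k$, with density proportional to $\exp(-n\operatorname{Trace}V(B))$. The potential $V$ is constant on an interval $[0,\tau]$ with $\tau>1$.

A successful algorithm must determine the part of $B$ that belongs to eigenvalues above $1$. The block it has not seen can then affect only eigenvalues in the region where $V$ is constant. Enlarging this block slightly gains an exponentially large factor in volume and hardly changes the density. The inputs on which the algorithm succeeds must therefore be rare.

In this section, constants $C$ depend only on $s$, $r$, and $\theta$.

### 4.1 The random input

Since $\theta/r<c$, we can choose $1<\tau<L$ with $c(\tau^{-\gamma}-L^{-\gamma})>\theta/r$.

For $r=1$, let $\varphi=c\nu'\mathbf 1_{[\tau,L]}$. Then $M>\theta$, and we set $W=V-V(0)$.

For $r=2$, a matrix of order about $ck$ could be read off by products from one side alone. We prevent this by adding about $\theta k$ small singular values. Let
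$$
\varphi(y)=c\nu'(y)\mathbf 1_{[\tau,L]}(y)+\frac{\theta\sqrt\rho}{2(\rho+y)^{3/2}}\mathbf 1_{[0,\tau)}(y).
$$
The second term has integral $\theta(1-\sqrt{\rho/(\rho+\tau)})$. Its ratio to $\nu'(y)$ is at most $Cy^\gamma\sqrt{\rho/(\rho+y)}$, which tends to zero uniformly on $(0,\tau)$ as $\rho\to0$. We fix $\rho>0$ so small that $\varphi$ is admissible and
$$
M>3\theta/2 . \tag{4.1}
$$
Evaluating (2.5) gives $V'(x)=\theta/(M(\rho+x))$ on $(0,\tau)$. We set $W(x)=V(x)-V(0)-\frac\theta M\log(1+x/\rho)$.

In both cases, $M>\theta$, and $W$ is Lipschitz continuous on $[0,\infty)$ and vanishes on $[0,\tau]$.

Let $n=\lceil Mk\rceil$. Let $\mathbb M$ be the space of symmetric $n\times n$ matrices if $r=1$, and $\mathbb R^{n\times(n+1)}$ if $r=2$. Let $\mathcal D\subset\mathbb M$ consist of the matrices with $\|B\|_{\rm op}\le R:=L^{1/r}+12$ that are, in addition, SPSD if $r=1$. We draw $B$ from the density
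$$
f(B)\propto\mathbf 1_{\mathcal D}(B)\exp\Big(-n\sum_{i=1}^nV\big(\sigma_i(B)^r\big)\Big). \tag{4.2}
$$
By the Jacobian formulas for the spectral and singular value decompositions [18, Chs. 2–3], the unordered values $z_i=\sigma_i(B)^r$ have density proportional to $\Delta(z)\exp(-n\sum_iV(z_i))$ on $[0,R^r]^n$. For $r=2$, the choice of $n+1$ columns removes the usual power of $z_i$.

Let $\mathcal E$ be the event that each interval $J_1,\dots,J_n$ from Lemma 2, with $q=n$, contains exactly one $z_i$. On $\mathcal E$ we have $\|B\|_{\rm op}\le L^{1/r}$.

**Lemma 7.** *We have $\mathbb P(\mathcal E)\ge e^{-o(n^2)}$. For every $\delta\in(0,1/2]$ and all sufficiently large $k$, there is a deterministic diagonal operator $\Lambda\succeq0$ such that $s_k(B\oplus\Lambda)\in\mathcal C(s,\delta)$ for all $B\in\mathcal E$.*

*Proof.* By Lemma 2(b), $\Delta(z)\exp(-n\sum_iV(z_i))\le\exp(-n^2(\mathcal I-e_n)/2)$ everywhere. By Lemma 2(c), this function is at least $\exp(-n^2(\mathcal I+3e_n)/2)$ on $J_1\times\dots\times J_n$. Hence $\mathbb P(\mathcal E)\ge(Cn^2R^r)^{-n}e^{-2n^2e_n}$.

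For the second claim, let $\lambda=(1+\delta)^{1/3}$ and let $x_->0$ be small. Split $(x_-,L]$ into finitely many intervals $G$ whose endpoints have ratio at most $\lambda$. Each $G$ contains $k\mu(G)+o(k)$ right endpoints of the $J_i$ and $k\nu(G)+o(k)$ terms of the sequence $x^0$. Since $\mu(G)<\nu(G)$, for large $k$ we can delete one term of $x^0$ in $G$ for each such endpoint. Let $\Lambda$ contain the $r$th roots of the remaining terms.

For $B\in\mathcal E$, the $r$th powers of the singular values of $B\oplus\Lambda$ arise from $x^0$ in two steps. First, each deleted term is replaced by the corresponding $z_i$. As $\max_i|J_i|\to0$, this changes it by a factor in $[\lambda^{-2},\lambda^2]$. The sorted sequence $x'$ obtained in this way satisfies $x'_j/x_j^0\in[\lambda^{-2},\lambda^2]$.

Second, at most $n$ values not exceeding $x_-$ are inserted, which gives a sorted sequence $x''$. If $x'_j\ge x_-$, then $x''_j=x'_j$. Otherwise $x_j^0<\lambda^2x_-$. By (2.2), we can make $n/j$ as small as we wish for all these $j$ by choosing $x_-$ small. Regular variation then gives $x^0_{j-n}\le\lambda x_j^0$ for large $k$, and hence $x'_j\le x''_j\le x'_{j-n}\le\lambda^3x_j^0$.

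Thus $x_j''/x_j^0\in[\lambda^{-3},\lambda^3]\subset[1-\delta,1+\delta]$ for all $j$, and the same holds after taking $r$th roots. ∎

### 4.2 The unseen block

We run the algorithm on $\mathcal A=s_k(B\oplus\Lambda)$, with $B$ drawn from (4.2) and without conditioning on $\mathcal E$. Fix its seed. Since $\Lambda$ is deterministic, each answer reveals only one product with $B$ or $B^*$.

Let $P_1$ and $P_2$ be the orthogonal projectors onto the orthogonal complements of the vectors to which $B$ and $B^*$, respectively, have been applied. For $r=1$, every product counts for both, and $P_1=P_2$. The matrices that reproduce the answers form an affine space $\mathcal F$ parallel to
$$
\mathcal X=\{P_2XP_1:X\in\mathbb M\}.
$$

*Conditionally on the answers, $B$ has density proportional to $f$ with respect to Lebesgue measure on $\mathcal F$.* This follows by induction. Given the earlier answers, the next answer is the value of a fixed linear map on the current affine space, and Fubini's theorem gives the conditional density on its fibers. Conditioning arguments of this kind were used for Gaussian and Wishart matrices in [7, 22].

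With $\beta_0=1-\theta/M>0$, the ranks $n_i$ of $P_i$ satisfy
$$
n_1,n_2\ge\beta_0n,\qquad\text{and}\qquad n_1+n_2\ge2n-\theta k\quad\text{if }r=2. \tag{4.3}
$$
Set $\Psi(B)=\sum_iW(\sigma_i(B)^r)$. The conditional distribution is proportional to $\mathbf 1_{\mathcal D}\,e^{-n\Psi}\,\mathrm d\mathfrak m$, where $\mathfrak m$ is the measure on $\mathcal F$ given by
$$
\mathrm d\mathfrak m=\mathrm dB\quad(r=1),\qquad\mathrm d\mathfrak m=\det(\rho\,\mathrm{Id}+BB^*)^{-n\theta/M}\,\mathrm dB\quad(r=2).
$$
Let $t_0=\min\{1,\tau^{1/r}-1\}/2$.

**Lemma 8.** *There is a constant $\beta_1>0$, independent of $k$ and $\mathcal F$, with the following property. There is a continuous injection $\Phi:\mathcal F\cap\mathcal E\to\mathcal F\cap\mathcal D$ with $\|\Phi(B)-B\|_{\rm op}\le t_0$ and*
$$
\mathfrak m(\Phi(\mathcal S))\ge e^{\beta_1n^2}\,\mathfrak m(\mathcal S)\qquad\text{for all Borel sets }\mathcal S\subset\mathcal F\cap\mathcal E .
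$$

*Proof.* For $r=1$, take $\Phi(B)=B+(t_0/L)P_1BP_1$. This map preserves positive semi-definiteness and has Jacobian $(1+t_0/L)^{n_1(n_1+1)/2}$.

Let $r=2$, and assume that $\mathcal F\cap\mathcal E$ is not empty. In orthonormal bases adapted to $P_1$ and $P_2$, write
$$
\begin{bmatrix}\sqrt\rho\,\mathrm{Id}&B\end{bmatrix}=\begin{bmatrix}F_1&B_{12}\\F_2&D\end{bmatrix}.
$$
Here $D\in\mathbb R^{n_2\times n_1}$ is the unseen block. The other blocks are constant on $\mathcal F$ and have norm at most $C$, and $F_1F_1^*\succeq\rho\,\mathrm{Id}$.

Let $\Pi$ be the orthogonal projector onto the null space of $[F_1\ B_{12}]$, partitioned like the columns. Its lower right block is $\Pi_{22}=(\mathrm{Id}+B_{12}^*(F_1F_1^*)^{-1}B_{12})^{-1}$. The Schur complement of the constant leading block in $\rho\,\mathrm{Id}+BB^*$ equals
$$
[F_2\ D]\,\Pi\,[F_2\ D]^*=\Gamma+(D-D_0)\Pi_{22}(D-D_0)^*,\qquad D_0=-F_2\Pi_{12}\Pi_{22}^{-1},
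$$
with a constant matrix $\Gamma\preceq F_2F_2^*$. This Schur complement is at least $\rho\,\mathrm{Id}$ for every $D$, so $\Gamma\succeq\rho\,\mathrm{Id}$. Hence $\Gamma^{\pm1}$, $\Pi_{22}^{\pm1}$, and $D_0$ have norm at most $C$.

In the affine coordinate $Z=\Gamma^{-1/2}(D-D_0)\Pi_{22}^{1/2}$, the measure $\mathfrak m$ is proportional to $\det(\mathrm{Id}+ZZ^*)^{-n\theta/M}\,\mathrm dZ$, and $\|Z\|_{\rm op}\le C$ on $\mathcal F\cap\mathcal E$. Consider the differential equation
$$
\dot Z=Z+ZZ^*Z .
$$
Its right-hand side has norm at most $\|Z\|_{\rm op}+\|Z\|_{\rm op}^3$. There is thus a time $t_1>0$, independent of $n$, up to which the solutions starting in $\mathcal F\cap\mathcal E$ exist and move $B$ by at most $t_0$. Let $\Phi$ be the flow at time $t_1$.

The divergence of the vector field is $n_1n_2+(n_1+n_2+1)\|Z\|_{\rm F}^2$. Along the flow, $\frac{\mathrm d}{\mathrm dt}\log\det(\mathrm{Id}+ZZ^*)=2\|Z\|_{\rm F}^2$. By Liouville's formula, the logarithm of the Jacobian with respect to $\mathfrak m$ grows at the rate
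$$
n_1n_2+\Big(n_1+n_2+1-\frac{2n\theta}M\Big)\|Z\|_{\rm F}^2 .
$$
By (4.3), $k\le n/M$, and (4.1), the bracket is at least $n(2M-3\theta)/M>0$. The claim follows with $\beta_1=t_1\beta_0^2$. ∎

We also need that (1.1) determines the truncated SVD, although there is no gap at $\sigma_k$.

**Lemma 9.** *For every $\eta>0$ there are $\varepsilon,\delta_0>0$ such that the following holds for all sufficiently large $k$. If $\mathcal A\in\mathcal C(s,\delta_0)$ and $\widehat{\mathcal A}$ satisfies (1.1), then every rank-$k$ truncated SVD $\mathcal A_k$ of $\mathcal A$ satisfies $\|\widehat{\mathcal A}-\mathcal A_k\|_{\rm HS}\le\eta\sqrt k\,s_k$.*

*Proof.* Let $P$ be an orthogonal projector of rank $k$ with $P\widehat{\mathcal A}=\widehat{\mathcal A}$. Complete $(u_j)$ to an orthonormal basis, and assign the singular value zero to the new vectors. Set $d_j=1-\|Pu_j\|^2$ for $j\le k$, and $d_j=\|Pu_j\|^2$ for all other indices. The two groups of $d_j$ have the same sum, so
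$$
\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2-\sum_{j>k}\sigma_j^2=\|P\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2+\sum_j|\sigma_j^2-\sigma_k^2|\,d_j .
$$
By (1.1) and (2.1), this is at most $C\varepsilon ks_k^2$.

On the other hand, $\|P\mathcal A-\mathcal A_k\|_{\rm HS}^2=\sum_j\sigma_j^2d_j$. For fixed $\xi\in(0,1/2)$ and large $k$, the indices with $|j-k|\le\xi k$ contribute at most $C\xi ks_k^2$. For the other indices, regular variation gives $\sigma_j^2\le C_\xi|\sigma_j^2-\sigma_k^2|$ if $\delta_0$ is small depending on $\xi$. Thus $\|\widehat{\mathcal A}-\mathcal A_k\|_{\rm HS}^2\le C(\xi+(1+C_\xi)\varepsilon)ks_k^2$. Choose first $\xi$, and then $\varepsilon$ and $\delta_0$. ∎

### 4.3 Proof of Theorem 6

We use two small parameters $\zeta>0$ and $0<\eta\le\sqrt\zeta$, which are fixed at the end. The constants $C$ do not depend on them. Take $\varepsilon$ and $\delta_0$ from Lemma 9. Since $\mathcal C(s,\delta)$ shrinks with $\delta$, we may assume that $\delta\le\min\{\delta_0,t_0\}$.

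Condition on the seed and the answers. This fixes $\mathcal F$ and the output $\widehat{\mathcal A}$. Let $\mathcal S$ be the set of $B\in\mathcal F\cap\mathcal E$ for which this output satisfies (1.1). We bound its conditional probability $\mathbb P_{\mathcal F}(\mathcal S)$, and we may assume that $\mathcal S$ contains an element $B_0$.

*The structure of $\mathcal S$.* For $B\in\mathcal S$, choose a truncated SVD $\mathcal A_k$ that respects the direct sum, and let $s_kB^\sharp$ be its first block. Then $B^\sharp$ is a truncated SVD of $B$ whose nonzero singular values are at least $1-\delta\ge1/2$. The remainder $B^\flat=B-B^\sharp$ has norm at most $1+\delta$. Applying Lemma 9 to both $B$ and $B_0$ gives $\|B^\sharp-B_0^\sharp\|_{\rm F}\le C\eta\sqrt n$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the co-range and range of $B_0^\sharp$. Since $B^\flat(B^\sharp)^*=0$, we have
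$$
B^\flat\Pi_1=B^\flat(B_0^\sharp-B^\sharp)^*\big((B_0^\sharp)^*\big)^\dagger .
$$
This matrix has Frobenius norm at most $C\eta\sqrt n$, and the same argument applies to $\Pi_2B^\flat$. Consequently,
$$
B=B_0^\sharp+(\mathrm{Id}-\Pi_2)B^\flat(\mathrm{Id}-\Pi_1)+E,\qquad\|E\|_{\rm F}\le C\eta\sqrt n . \tag{4.4}
$$
In particular,
$$
\|(B-B_0)\Pi_1\|_{\rm F}+\|\Pi_2(B-B_0)\|_{\rm F}\le C\eta\sqrt n\qquad\text{for all }B\in\mathcal S. \tag{4.5}
$$
We distinguish whether or not the dominant subspaces lie close to the queried subspaces.

*Case 1: $\|P_i\Pi_i\|_{\rm F}^2<\zeta n$ for $i=1,2$.* Let $B\in\mathcal S$, and let $X\in\mathcal X$ satisfy $\|X\|_{\rm op}\le t_0$. Since $X=P_2XP_1$, both $\Pi_2X$ and $X\Pi_1$ have Frobenius norm at most $\sqrt{\zeta n}$. By (4.4), $B+X$ is within Frobenius distance $C\sqrt{\zeta n}$ of
$$
\widetilde B=B_0^\sharp+(\mathrm{Id}-\Pi_2)(B^\flat+X)(\mathrm{Id}-\Pi_1).
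$$
The two summands have orthogonal ranges and orthogonal co-ranges. The second has norm at most $1+\delta+t_0\le\tau^{1/r}$. Since $W$ vanishes on $[0,\tau]$, it follows that $\Psi(\widetilde B)=\Psi(B_0^\sharp)$.

Mirsky's inequality bounds the Euclidean distance between the singular values of two matrices by their Frobenius distance. All matrices here have norm at most $C$, and $\sigma\mapsto W(\sigma^r)$ is Lipschitz continuous on bounded sets. Hence $|\Psi(B+X)-\Psi(B_0^\sharp)|\le C\sqrt\zeta\,n$.

Taking $X=0$ and $X=\Phi(B)-B$, we obtain $\Psi(\Phi(B))\le\Psi(B')+C\sqrt\zeta\,n$ for all $B,B'\in\mathcal S$. Lemma 8 now gives
$$
1\ge\mathbb P_{\mathcal F}(\Phi(\mathcal S))\ge\exp\big((\beta_1-C\sqrt\zeta)n^2\big)\,\mathbb P_{\mathcal F}(\mathcal S). \tag{4.6}
$$

*Case 2: $\|P_i\Pi_i\|_{\rm F}^2\ge\zeta n$ for some $i$.* Here the algorithm would have to guess many unseen entries. We treat $i=1$; for $i=2$, exchange rows and columns.

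The matrix $P_1\Pi_1P_1$ has at most $2n$ eigenvalues. They lie in $[0,1]$ and sum to at least $\zeta n$, so at least $\zeta n/2$ of them are at least $\zeta/4$. Represent the elements of $\mathcal X$ in an orthonormal basis of $\operatorname{range}(P_1)$ consisting of eigenvectors of this matrix, and in an orthonormal basis of $\operatorname{range}(P_2)$. For $r=1$, use the same basis twice.

In the columns that belong to the large eigenvalues, select a set $\mathcal J$ of $d\ge\beta_0\zeta n^2/4$ positions. For $r=1$, select at most one from each pair $(i,j)$, $(j,i)$. Since $B-B_0\in\mathcal X$, (4.5) implies
$$
\sum_{(i,j)\in\mathcal J}(B-B_0)_{ij}^2\le C\eta^2n/\zeta\qquad\text{for all }B\in\mathcal S. \tag{4.7}
$$

Let $G$ be a standard Gaussian matrix of the same size as $B$, and define a random element of $\mathcal X$ by
$$
X=P_1\Big(\frac{G+G^*}{\sqrt n}+6\,\mathrm{Id}\Big)P_1\quad(r=1),\qquad X=\frac{P_2GP_1}{\sqrt n}\quad(r=2).
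$$
For large $n$, we have $\|G\|_{\rm op}\le3\sqrt n$ with probability at least $1/2$. On this event, $\|X\|_{\rm op}\le12$, and $X\succeq0$ if $r=1$. Thus $\mathcal S+X\subset\mathcal F\cap\mathcal D$.

The entries of $X$ at the positions $\mathcal J$ are independent Gaussian variables with variance at least $1/n$. Their joint density is at most $(n/2\pi)^{d/2}$. A ball of radius $t$ in $\mathbb R^d$ has volume at most $(2\pi et^2/d)^{d/2}$. By (4.7), it follows that $\mathbb P(B-X\in\mathcal S)\le(C\eta/\zeta)^d$ for every fixed $B\in\mathcal F$. Translation invariance of the volume on $\mathcal F$ and Fubini's theorem give
$$
\tfrac12\operatorname{vol}(\mathcal S)\le\mathbb E\operatorname{vol}\big((\mathcal S+X)\cap\mathcal D\big)\le(C\eta/\zeta)^d\operatorname{vol}(\mathcal F\cap\mathcal D).
$$
Since $V$ is bounded on $[0,R^r]$, the density $f$ varies by a factor of at most $e^{Cn^2}$ on $\mathcal D$. Provided that $C\eta\le\zeta$, we conclude that
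$$
\mathbb P_{\mathcal F}(\mathcal S)\le2e^{Cn^2}(C\eta/\zeta)^{\beta_0\zeta n^2/4}. \tag{4.8}
$$

*Conclusion.* Fix $\zeta$ so that $C\sqrt\zeta\le\beta_1/2$ in (4.6). Then fix $\eta$ so small that the bound (4.8) is at most $e^{-\beta_1n^2/2}$. Neither choice depends on $\delta$ or on the algorithm. Averaging over the answers and the seed gives
$$
\mathbb P\big(B\in\mathcal E\text{ and (1.1) holds}\big)\le e^{-\beta_1n^2/2}.
$$
By Lemma 7, $\mathbb P(\mathcal E)\ge e^{-\beta_1n^2/4}$ for large $k$. There is hence a matrix $B\in\mathcal E$ on which the success probability over the seed is at most $e^{-\beta_1n^2/4}$. The operator $s_k(B\oplus\Lambda)$ belongs to $\mathcal C(s,\delta)$, and the theorem follows with $\beta=\beta_1M^2/4$. ∎

## 5 The optimal number of products

Let $N_k(\varepsilon,\delta)$ be the smallest number of products with which some algorithm achieves (1.1) with probability at least $1/2$ for every $\mathcal A\in\mathcal C(s,\delta)$.

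**Theorem 10.** *Let $s$ be positive, nonincreasing, and regularly varying with index $-\alpha$, where $\alpha>1/2$. Then*
$$
\lim_{\varepsilon\to0}\lim_{\delta\to0}\liminf_{k\to\infty}\frac{N_k(\varepsilon,\delta)}k=\lim_{\varepsilon\to0}\lim_{\delta\to0}\limsup_{k\to\infty}\frac{N_k(\varepsilon,\delta)}k=\begin{cases}2\,c(2\alpha)&\text{for general operators},\\ c(\alpha)&\text{for SPSD operators}.\end{cases}
$$

*Proof.* The limits in $\delta$ and $\varepsilon$ exist by monotonicity. The lower bound is Theorem 6. For the upper bound, apply Theorem 5 with $\varepsilon/2$, and apply Markov's inequality to the nonnegative excess $\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2-\sum_{j>k}\sigma_j^2$. ∎

The following table lists some values.

| Singular values as for | Setting | $\alpha$ | Products per singular value |
|---|---|---|---|
| Inverse Dirichlet Laplacian in 1D, Brownian covariance | SPSD | $2$ | $\pi/2$ |
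| Inverse Dirichlet Laplacian in 2D | SPSD | $1$ | $2$ |
| Inverse Dirichlet Laplacian in 3D | SPSD | $2/3$ | $3\pi/4$ |
| Volterra integration operator | general | $1$ | $\pi$ |
| Twofold integration | general | $2$ | $2c(4)\approx2.622$ |

Since $c(\cdot)$ is decreasing, with $c(1)=2$ and $c(\infty)=1$, the constant for general operators lies strictly between $2$ and $4$ for all $\alpha>1/2$.

For $s_j=j^{-\alpha}$, reading (1.2) as a limit of Riemann sums shows that the threshold is asymptotic to
$$
r\sum_{j<k}\big(1-(s_k/s_j)^r\big)^{-1/2}.
$$
Each wanted singular value thus contributes $r$ times the inverse square root of its relative gap to the cutoff. The gaps between neighboring singular values play no role.

**Remark 2.** The lower bound concerns algorithms that must work for all operators with the given singular values, up to the tolerance $\delta$. It does not restrict methods that use further structure, such as the locality of a differential operator.

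## 6 Conclusions

For Hilbert–Schmidt operators with algebraically decaying singular values, we have determined the leading constant in the number of products needed for an asymptotically best rank-$k$ approximation. A block Krylov method started from the isotropic samples of [13] attains it, and no adaptive randomized algorithm improves on it. The same mixtures of arcsine distributions govern both bounds: they locate the dominant minors of the Krylov matrix, and they provide the spectrum of the hard input.

The results are asymptotic and assume exact arithmetic. They leave open the optimal constant for a fixed $\varepsilon$ and the case in which the algorithm knows the singular values exactly. It would also be of interest to know whether Krylov methods remain optimal for irregular spectra, where the unresolved part of the spectrum may consist of several intervals.

## References

[1] A. Bakshi, K. L. Clarkson, and D. P. Woodruff, *Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products*, STOC, 2022.

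[2] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, FOCS, 2023.

[3] G. Ben Arous and A. Guionnet, *Large deviations for Wigner's law and Voiculescu's non-commutative entropy*, Probab. Theory Related Fields, 108 (1997).

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[5] N. Boullé and A. Townsend, *Learning elliptic partial differential equations with randomized linear algebra*, Found. Comput. Math., 23 (2023).

[6] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014).

[7] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[8] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486, 2025.

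[9] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS, 2023.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[11] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[13] D. Kressner, D. Persson, and A. Uschmajew, *On the randomized SVD in infinite dimensions*, arXiv:2506.06882, 2025.

[14] A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., 22 (2000).

[15] A. B. J. Kuijlaars and W. Van Assche, *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients*, J. Approx. Theory, 99 (1999).

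[16] M. Lynch-Davies and M. Webb, *Sketching outside the Hilbert space for the infinite-dimensional randomised SVD*, arXiv:2610.31333, 2026.

[17] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, SODA, 2024.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[19] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NeurIPS, 2015.

[20] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996).

[21] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[22] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

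[23] J. A. Tropp and R. J. Webber, *Randomized algorithms for low-rank matrix approximation: design, analysis, and applications*, arXiv:2306.12418, 2023.

[24] J. A. C. Weideman and L. N. Trefethen, *The eigenvalues of second-order spectral differentiation matrices*, SIAM J. Numer. Anal., 25 (1988).

[25] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.

## A Estimates for Vandermonde determinants

*Proof of Lemma 2.* The support of $\mu$ is an interval $[0,L']$ with $L'\le L$, and the density is positive in its interior. The distribution function $F$ of $\mu/M$ is thus a homeomorphism from $[0,L']$ onto $[0,1]$. By Lemma 1,
$$
|F(x)-F(y)|\le C|x-y|^{1/2}. \tag{A.1}
$$
Choose $\kappa'\in(0,1)$ with $(1+\kappa)(1-\kappa')>1$, and set
$$
J_i=F^{-1}\Big(\Big[\frac{i-1+\kappa'}q,\frac iq\Big]\Big).
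$$

(a) The lower bounds on $|J_i|$ and on the left endpoint of $J_1$ follow from (A.1). Moreover, $\nu(J_i)\ge(1+\kappa)(1-\kappa')M/q>M/q$. Uniform continuity of $F^{-1}$ gives $\max_i|J_i|\to0$. The last claim holds because the right endpoints are the quantiles $F^{-1}(i/q)$.

(b) Let $\chi$ be the sum of the uniform probability measures on the circles of radius $1/q$ around $z_1,\dots,z_q$ in $\mathbb C$. The mean of $\log|\cdot-w|$ over the $i$th circle is $\log\max\{1/q,|z_i-w|\}$. Hence
$$
\iint\log|z-w|\,\mathrm d\chi(z)\,\mathrm d\chi(w)\ge\log\Delta(z)^2-q\log q .
$$
For the difference of two compactly supported measures with equal mass and finite logarithmic energy, the double integral of $\log|z-w|$ is nonpositive [21, Lemma I.1.8]. Applied to $\chi-q\mu/M$, this bounds the left-hand side by $2q\int V\,\mathrm d\chi-q^2\mathcal I$. By uniform continuity of $V$, we have $\int V\,\mathrm d\chi\le\sum_iV(z_i)+o(q)$, uniformly in $z$. This proves (b).

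(c) Choose an arbitrary point $z\in J_1\times\dots\times J_q$ for each $q$. Then $z_{\lceil qu\rceil}\to F^{-1}(u)$ uniformly on $(0,1]$, and so $q^{-1}\sum_iV(z_i)\to\mathcal I$.

If $i=\lceil qu\rceil$ and $j=\lceil qv\rceil$ are different, then
$$
|F(z_i)-F(z_j)|\ge\kappa'|i-j|/q\ge\kappa'|u-v|/2 .
$$
By (A.1), it follows that $C^{-1}|u-v|^2\le|z_i-z_j|\le L$. Consider the function on $(0,1]^2$ that equals $\log|z_i-z_j|$ for $i\ne j$ and zero for $i=j$. It is dominated in absolute value by $C+2\,|\log|u-v||$, and it converges almost everywhere to $\log|F^{-1}(u)-F^{-1}(v)|$. Its integral $q^{-2}\log\Delta(z)^2$ therefore converges to $\mathcal I$.

Since the points were arbitrary, both limits are uniform in $z$. We take $e_q$ to be the largest of the errors in (b) and (c). ∎
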